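# The Length of the Path of Best Linear $L_p$ Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ parameters of a best linear $L_p$ approximation to a continuous function describe a curve as $p$ increases. If the Hessian of the $p$th power of the error is always positive definite, the arc $2\le p\le P$ has length $O(P^n)$, and length $o(P^n)$ when the curve converges. These orders cannot be improved, even for approximation by linear forms on a cube with a strongly unique Chebyshev approximation. Under Haar's condition the whole curve has finite length.

---

The Pólya algorithm [9] approaches a Chebyshev approximation along the curve of best $L_p$ approximations. With its implementation in mind, Fletcher, Grant and Hebden [4] found the velocity of this curve, and stressed that their formula does not require Haar's condition. The question considered here is how large the integral of the speed can be, that is, how far the parameters must travel. It turns out that Haar's condition makes the distance finite, while without it each parameter can contribute a further power of $p$.

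Earlier work concerns the limit of the curve and the distance to that limit. Descloux [3] showed that the limit exists for discrete problems but need not exist on a continuum. Rates of convergence were obtained by Peetre [8] and Kroó [6], and an asymptotic expansion for the discrete problem is given in [10]. Such estimates do not control how often the parameters turn back, and I know of no earlier bounds on the length.

Related questions have been studied for other paths in optimization. Bolte and Pauwels [1] construct a Tikhonov path of infinite length, and [5, 7] give regularization paths with exponentially many pieces. The construction below shares with [5, 7] the idea of making each new variable multiply the oscillations already present. The upper bound uses two devices from elsewhere: replacing a smooth object by an algebraic one, as in Yomdin [11], and measuring an algebraic path by Bézout's theorem, as in [2].

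Let $B$ be a compact subset of a Euclidean space and $\mu$ a Borel probability measure with support $B$. Let $f,\phi_1,\dots,\phi_n$ be linearly independent continuous real functions on $B$, and let $V$ be the span of the $\phi_i$. Write $\boldsymbol\phi=(\phi_1,\dots,\phi_n)^T$ and $r(\mathbf a,x)=f(x)-\mathbf a\cdot\boldsymbol\phi(x)$. For $p\ge2$, let $\mathbf a_p$ be the unique minimizer of

$$M(\mathbf a,p)=\int_B|r(\mathbf a,x)|^p\,d\mu ,$$

and put $r_p=r(\mathbf a_p,\cdot)$, $E_p=\|r_p\|_p$ and $E_\infty=\min_{\mathbf a}\|r(\mathbf a,\cdot)\|_\infty$. By Pólya's theorem, every limit point of $\mathbf a_p$ as $p\to\infty$ gives a best Chebyshev approximation. As in [4], define

$$\boldsymbol\psi(\mathbf a,p)=\int_B|r|^{p-2}r\,\boldsymbol\phi\,d\mu,\qquad C(\mathbf a,p)=\int_B|r|^{p-2}\boldsymbol\phi\boldsymbol\phi^T\,d\mu. \tag{1}$$

Then $\nabla_{\mathbf a}M=-p\boldsymbol\psi$, so that $\boldsymbol\psi(\mathbf a_p,p)=0$. For $p>2$ the map $\boldsymbol\psi$ is continuously differentiable, with $\partial_{\mathbf a}\boldsymbol\psi=-(p-1)C$. Wherever $p>2$ and $C(\mathbf a_p,p)$ is nonsingular, the implicit function theorem shows that $\mathbf a_p$ is continuously differentiable and gives the formula of [4],

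$$\mathbf a_p'=\frac1{p-1}\,C(\mathbf a_p,p)^{-1}\int_B|r_p|^{p-2}r_p\log|r_p|\,\boldsymbol\phi\,d\mu. \tag{2}$$

The general upper bound requires the property on which [4] rests:

**(D)** $C(\mathbf a,p)$ is positive definite for all $\mathbf a$ and all $p>2$.

This fails only if some error function $r(\mathbf a,\cdot)$ and some nonzero $v\in V$ have product identically zero. It therefore holds for every $f\notin V$ when the nonzero members of $V$ vanish only on null sets. Polynomials in any number of variables, with Lebesgue measure, are an example.

Denote by $L(P)$, or $L_f(P)$, the Euclidean length of the arc $\mathbf a_p$, $2\le p\le P$, defined as the supremum of the lengths of inscribed polygons. The results are as follows.

**THEOREM 1.** *If* (D) *holds, then $L(P)=O(P^n)$ as $P\to\infty$. If in addition $\mathbf a_p$ converges, in particular if the best Chebyshev approximation is unique, then $L(P)=o(P^n)$.*

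The implied constant depends on the data. To show that nothing better is true, take $B=[-1,1]^n$ with normalized Lebesgue measure, and $\phi_i(x)=x_i$. Let $Z=\{0,\pm e_1,\dots,\pm e_n\}$, where the $e_i$ are the coordinate vectors, and let

$$S=\{f\in C(B):\ |f|\le1\text{ on }B,\ \ f=1\text{ on }Z\}.$$

This is a complete metric space in the uniform norm. Every $f\in S$ satisfies (D), and

$$\|f-\mathbf a\cdot x\|_\infty\ge \|f\|_\infty+\max_i|a_i|.$$

Thus zero is the strongly unique Chebyshev approximation to $f$, and $\mathbf a_p\to0$.

**THEOREM 2.** *Let $n\ge1$, and let $\omega(P)$ be any positive function tending to zero as $P\to\infty$. For all $f$ in a dense $G_\delta$ subset of $S$,*

$$\limsup_{P\to\infty}\frac{L_f(P)}{\omega(P)P^n}=\infty .$$

Haar's condition, that each nonzero $v\in V$ has at most $n-1$ zeros in $B$, rules out this behaviour.

**THEOREM 3.** *If $V$ satisfies Haar's condition, then $L(P)$ is bounded. More precisely, there is a constant $c$, depending on the data, such that*

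$$\int_P^\infty|\mathbf a_p'|\,dp\le c\left(E_\infty-E_P+\frac1P\right),\qquad P\ge2. \tag{3}$$

Three lemmas are needed. In the first, $f$ is only assumed bounded and measurable.

**LEMMA 1.** *The vector $\mathbf a_p$ is bounded and continuous for $p\ge2$. If $f_k\to f$ boundedly almost everywhere, then $L_f(P)\le\liminf_k L_{f_k}(P)$ for each $P$.*

*Proof.* Boundedness follows from $\|\mathbf a_p\cdot\boldsymbol\phi\|_2\le\|\mathbf a_p\cdot\boldsymbol\phi\|_p\le2\|f\|_\infty$. Let $p_k\to p$ and let $f_k\to f$ as stated. By dominated convergence, every limit point of $\mathbf a_{p_k}(f_k)$ minimizes $M(\cdot,p)$ for $f$, and so equals $\mathbf a_p(f)$. This proves continuity. It also shows that the length of an inscribed polygon with fixed values of $p$ converges, which gives the last assertion.

**LEMMA 2.** *Let $g(s,p)=|s|^{p-2}s$ and $A>0$. There is an integer $d$ with the following property. For every integer $P\ge24$ there is a real polynomial $Q(s,p)$, of total degree at most $4dP$, such that $g-Q$ and its first partial derivatives have modulus at most $e^{-AP}$ on $[-1,1]\times[P,2P]$.*

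*Proof.* The binomial series for $(1-(1-s^2))^{p/2-1}$ gives

$$g(s,p)=\sum_{k=0}^\infty\beta_k(p)\,s(1-s^2)^k,\qquad \beta_k(p)=\prod_{i=1}^k\Bigl(1-\frac p{2i}\Bigr).$$

Let $p$ be complex and within distance $1$ of $[P,2P]$, and put $z=p/2$. Then $\operatorname{Re}z\ge P/3$ and $|z|\le2P$. For $i\ge12P$,

$$|1-z/i|^2\le1-\frac{2P}{3i}+\frac{4P^2}{i^2}\le e^{-P/(3i)}.$$

Also $\prod_{i\le12P}(1+2P/i)=\binom{14P}{2P}\le2^{14P}$. Hence

$$|\beta_k(p)|\le2^{14P}(13P/k)^{P/6},\qquad k\ge12P .$$

By Cauchy's estimate, $\beta_k'$ satisfies the same bound on $[P,2P]$. For $k\ge1$, the function $s(1-s^2)^k$ and its derivative are bounded by $3k$ on $[-1,1]$.

Take $d\ge13$, and let $Q$ be the sum of the terms with $k\le dP$. Its degree is at most $3dP+1$. Comparison with an integral shows that each of the three errors is at most

$$2^{14P}\sum_{k>dP}3k\,(13P/k)^{P/6}\le 300\,P^2\,2^{14P}(13/d)^{P/12}.$$

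If $d$ is large enough, this is at most $e^{-AP}$ for all $P\ge24$.

The last lemma obtains an oscillating function from powers of positive numbers, by extrapolating to an imaginary point.

**LEMMA 3.** *Let $0<\tau\le1/100$ and $P>0$. Put $N=\lceil40\tau^2P\rceil$ and $u_k=\tau(2k/N-1)$ for $0\le k\le N$. There are real numbers $\ell_k$, with $\sum|\ell_k|\le4^N$, such that the function*

$$T_q(s)=\sum_{k=0}^N\ell_k(1+u_ks)^q$$

*satisfies, for $-\tau\le s\le\tau$ and $0\le q\le2P$,*

$$\bigl|T_q(s)-(1+\tau^2s^2)^{q/2}\cos(q\arctan\tau s)\bigr|\le2(e/5)^N. \tag{4}$$

*Proof.* Let $\ell_k$ be the real part of the value at $i\tau$ of the $k$th Lagrange polynomial for the nodes $u_0,\dots,u_N$. Then $\sum\ell_kh(u_k)=\operatorname{Re}h(i\tau)$ for every real polynomial $h$ of degree at most $N$. Moreover

$$\sum_k|\ell_k|\le\sum_k\frac{(\sqrt2\,\tau)^N}{(2\tau/N)^Nk!\,(N-k)!}=\frac{(\sqrt2N)^N}{N!}\le(\sqrt2\,e)^N\le4^N .$$

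On the disc $|u|\le20\tau$, the function $(1+us)^q$ is analytic and bounded by $e^{20\tau^2q}\le e^N$. On $|u|\le\tau$ it therefore differs from its Taylor polynomial of degree $N$ by at most $(e/20)^N$. It follows that

$$|T_q(s)-\operatorname{Re}(1+i\tau s)^q|\le(4^N+1)(e/20)^N,$$

which gives (4).

### Proof of Theorem 1

The Hessian may be exponentially small in $p$, but Lemma 2 is accurate enough to overcome this. On $[P,2P]$ the path will be shown to be close, together with its derivative, to a curve defined by $n$ polynomial equations of degree $O(P)$.

Choose a closed cube $K\subset\mathbb R^n$ containing the unit ball about every $\mathbf a_p$. Multiplying $f$ and $\boldsymbol\phi$ by a common constant does not alter the path. It may thus be assumed that $|\boldsymbol\phi|\le1$ on $B$ and $|r|\le1$ on $K\times B$.

By (D) and compactness, $C(\mathbf a,3)\ge\kappa I$ on $K$ for some $0<\kappa\le1$. Then also $C(\mathbf a,p)\ge\kappa I$ for $2<p\le3$. If $p\ge3$ and $v=\mathbf u\cdot\boldsymbol\phi$ with $|\mathbf u|=1$, Hölder's inequality and $\int v^2d\mu\le1$ give

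$$\kappa\le\int_B|r|v^2d\mu\le\Bigl(\int_B|r|^{p-2}v^2d\mu\Bigr)^{1/(p-2)}.$$

Hence $C(\mathbf a,p)\ge\kappa^{p-2}I$ on $K$. In particular, (2) shows that $L(P)=\int_2^P|\mathbf a_p'|\,dp$ is finite for each $P$.

Let $P$ be a large integer, and put

$$\lambda=\kappa^{2P},\qquad\varepsilon=2^{-P}\lambda^3.$$

Apply Lemma 2 with $e^{-A}=\kappa^6/2$, and define

$$\boldsymbol\Psi(\mathbf a,p)=\int_BQ(r(\mathbf a,x),p)\,\boldsymbol\phi(x)\,d\mu .$$

The components of $\boldsymbol\Psi$ are polynomials in $(\mathbf a,p)$ of degree at most $4dP$. On $K\times[P,2P]$, the difference $\boldsymbol\Psi-\boldsymbol\psi$ and its derivatives with respect to $\mathbf a$ and to $p$ have norm at most $\varepsilon$. Thus on this set $\boldsymbol\Psi(\cdot,p)$ is the gradient of a strictly concave function, with

$$-\partial_{\mathbf a}\boldsymbol\Psi\ge((p-1)\lambda-\varepsilon)I\ge\lambda I.$$

Since $|\boldsymbol\Psi(\mathbf a_p,p)|\le\varepsilon$, the product $\boldsymbol\Psi(\mathbf a,p)\cdot(\mathbf a-\mathbf a_p)$ is negative on the sphere $|\mathbf a-\mathbf a_p|=2\varepsilon/\lambda$. So $\boldsymbol\Psi(\cdot,p)$ has exactly one zero $\mathbf b_p$ in $K$, and

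$$|\mathbf b_p-\mathbf a_p|<2\varepsilon/\lambda\le2^{1-P}. \tag{5}$$

By the implicit function theorem, $\mathbf b_p$ is smooth on $[P,2P]$.

To compare the velocities, write $\mathbf a_p'=X^{-1}\mathbf y$ and $\mathbf b_p'=Y^{-1}\mathbf w$, where

$$X=-\partial_{\mathbf a}\boldsymbol\psi(\mathbf a_p,p),\quad \mathbf y=\partial_p\boldsymbol\psi(\mathbf a_p,p),\quad Y=-\partial_{\mathbf a}\boldsymbol\Psi(\mathbf b_p,p),\quad \mathbf w=\partial_p\boldsymbol\Psi(\mathbf b_p,p).$$

On $[-1,1]\times[P,2P]$ one has $|g_p|\le1$, $|g_{sp}|\le2$ and $|g_{ss}|\le4P^2$. Hence $|\mathbf y|\le1$, and by (5) both $\|X-Y\|$ and $|\mathbf y-\mathbf w|$ are at most

$$\varepsilon+8P^2\varepsilon/\lambda\le9P^2\varepsilon/\lambda.$$

As $\|X^{-1}\|$ and $\|Y^{-1}\|$ are at most $1/\lambda$,

$$|\mathbf a_p'-\mathbf b_p'|\le18P^2\varepsilon/\lambda^3=18P^22^{-P}. \tag{6}$$

Now let $b(p)$ be the $i$th component of $\mathbf b_p$. By Banach's indicatrix formula,

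$$\int_P^{2P}|b'(p)|\,dp=\int_{\mathbb R}\#\{p\in[P,2P]:b(p)=s\}\,ds. \tag{7}$$

For almost every $s$, Sard's theorem shows that $b'(p)\ne0$ whenever $b(p)=s$. At such a $p$, the kernel of the Jacobian matrix of $\boldsymbol\Psi$ is spanned by $(\mathbf b_p',1)$, whose $i$th component is nonzero. Thus $(\mathbf b_p,p)$ is a nonsingular solution of the system

$$\boldsymbol\Psi(\mathbf a,p)=0,\qquad a_i=s,$$

of $n+1$ equations in $n+1$ unknowns. Bézout's theorem bounds the number of nonsingular solutions of a square polynomial system by the product of the degrees. The integrand on the right of (7) is therefore at most $(4dP)^n$ almost everywhere.

Let $\Delta_P$ be the diameter of $\{\mathbf a_p:P\le p\le2P\}$. By (5), the range of $b$ has length at most $\Delta_P+2^{2-P}$. Summing (7) over the components and using (6),

$$L(2P)-L(P)\le n(4dP)^n\bigl(\Delta_P+2^{2-P}\bigr)+18P^32^{-P}.$$

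The numbers $\Delta_P$ are bounded, and they tend to zero if $\mathbf a_p$ converges. Both assertions follow by summing over powers of two. Q.E.D.

### Proof of Theorem 2

The main step is the following assertion.

$(*)$ *Given $f_0\in S$ and $0<\gamma<1$, there is $c>0$ such that, for every sufficiently large $P$, some measurable $F$ satisfies*

$$|F|\le1,\qquad|F-f_0|\le\gamma,\qquad L_F(2P+1)\ge cP^n.$$

The function $F$ will make $a_1$ oscillate a number of times proportional to $P$. It will also make $a_{j+1}$ oscillate that often during each single passage of $a_j$ across a fixed interval.

*Construction of $F$.* Fix $0<\tau\le\gamma/(1000n^2)$ so small that $f_0\ge1-\gamma$ within distance $2\tau$ of $Z$. All limits below are taken as $P\to\infty$ with $\tau$ fixed. Take $N,u_k,\ell_k$ from Lemma 3, and put

$$\sigma_k=\operatorname{sgn}\ell_k,\qquad\lambda_j=1-j\tau,\qquad\eta=e^{-\tau P/4},\qquad\delta=e^{-4n\tau P},\qquad m=\delta^{n+1}.$$

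For each index $j=1,\dots,n$, form the following triples, each consisting of a weight $w$, a point $z\in B$ and a value $y$.

(i) Two triples with $w=1$, $z=\pm e_j$ and $y=\lambda_j-3\tau/2$.

(ii) For each $k$ with $\ell_k\ne0$, one triple with $w=|\ell_k|$ and

$$z=\eta\sigma_ke_1,\quad y=\lambda_1(1+u_k\tau)\qquad\text{if }j=1,$$

$$z=\eta\sigma_ke_j-\lambda_ju_ke_{j-1},\quad y=\lambda_j\qquad\text{if }j\ge2.$$

With the convention $a_0=\tau$, every triple of type (ii) satisfies

$$y-\mathbf a\cdot z=\lambda_j(1+u_ka_{j-1})-\eta\sigma_ka_j. \tag{8}$$

The total weight $W$ is at most $n(2+4^N)\le6ne^{56\tau^2P}$. Since $\tau\le1/1000$, for large $P$

$$PW(1+3\tau^2)^{2P}\le e^{\tau P/10}. \tag{9}$$

In particular $mW=o(\delta^n)$. On the other hand, a ball of radius $\delta$ centred in $B$ has $\mu$-measure at least a fixed multiple of $\delta^n$. One can therefore choose, in succession, disjoint measurable subsets of $B$, one for each triple, of measure $mw$ and within distance $\delta$ of $z$.

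Put $F=y$ on the set belonging to $(w,z,y)$, and $F=(1-\gamma)f_0$ elsewhere. For large $P$ the chosen sets lie within $2\tau$ of $Z$, and all the values $y$ lie in $[1-\gamma,1]$. Hence $|F|\le1$ and $|F-f_0|\le\gamma$.

*The normal equations.* Write $q=p-1$, let $P\le q\le2P$, and restrict $\mathbf a$ to the cube $K=\{\max_j|a_j|\le2\tau\}$. For large $P$, the quantity (8) lies between $\lambda_j(1-3\tau^2)$ and $\lambda_j(1+3\tau^2)$. For triples of either type, $0<y-\mathbf a\cdot x\le1$ whenever $|x-z|\le\delta$.

It will be shown that the $j$th component of $\boldsymbol\psi$, formed with $F$, satisfies

$$\frac{\psi_j(\mathbf a,q+1)}{m\eta\lambda_j^q}=T_q(a_{j-1})-R_{j,q}(a_j)+o(1) \tag{10}$$

uniformly in $\mathbf a$ and $q$, where

$$R_{j,q}(t)=\frac{(\lambda_j-3\tau/2+t)^q-(\lambda_j-3\tau/2-t)^q}{\eta\lambda_j^q}.$$

Note that $\eta\lambda_j^q\ge e^{-(3n+1/4)\tau P}$, and hence $m\eta\lambda_j^q\ge e^{-12n^2\tau P}$. There are four errors to estimate.

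(a) Outside the chosen sets, $|F-\mathbf a\cdot x|\le1-\gamma/2$. This region contributes at most $e^{-\gamma P/2}\le e^{-500n^2\tau P}$ to $|\psi_j|$, which is $o(m\eta\lambda_j^q)$.

(b) On the set belonging to a triple, replace $x$ by $z$ in the integrand $(y-\mathbf a\cdot x)^qx_j$. The gradient of this expression has norm at most $q+1$, so the total error is at most $m(2P+1)W\delta$. By (9), its ratio to $m\eta\lambda_j^q$ is at most $3e^{(1/10+1/4-n)\tau P}=o(1)$.

After (a) and (b), $\psi_j$ has been replaced by $m\sum w(y-\mathbf a\cdot z)^qz_j$. The only triples with $z_j\ne0$ are those of index $j$ and, if $j<n$, those of type (ii) and index $j+1$.

(c) The latter contribute at most $mW\lambda_{j+1}^q(1+3\tau^2)^q$ in modulus. Since $\lambda_{j+1}/\lambda_j\le1-\tau$, the ratio of this to $m\eta\lambda_j^q$ is at most $e^{(1/10+1/4-1)\tau P}=o(1)$.

(d) The triples of type (ii) and index $j$ contribute

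$$m\eta\sum_k\ell_k\bigl(\lambda_j(1+u_ka_{j-1})-\eta\sigma_ka_j\bigr)^q.$$

By the mean value theorem and (9), this differs from $m\eta\lambda_j^qT_q(a_{j-1})$ by at most $m\eta\lambda_j^q\cdot\eta e^{\tau P/10}=o(m\eta\lambda_j^q)$.

The two triples of type (i) and index $j$ contribute exactly $-m\eta\lambda_j^qR_{j,q}(a_j)$. This proves (10).

*Location of the minimizer.* On $[-2\tau,2\tau]$ the function $R_{j,q}$ is odd and increasing. For large $P$,

$$R_{j,q}(\tau)\le\eta^{-1}(1-\tau/2)^q\le e^{-\tau P/4},\qquad R_{j,q}(2\tau)\ge\eta^{-1}\bigl((1+\tau/2)^q-1\bigr)\ge e^{\tau P/4}. \tag{11}$$

Also $|T_q(s)|\le e^{\tau P/10}$ for $|s|\le2\tau$, by (9). Thus (10) shows that $\psi_j<0$ on the face $a_j=2\tau$ of $K$, and $\psi_j>0$ on the face $a_j=-2\tau$. The minimum of the convex function $M(\cdot,q+1)$ over $K$ is therefore attained in the interior, and so $\mathbf a_{q+1}\in K$.

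Denote the components of $\mathbf a_{q+1}$ by $a_j(q)$, put $a_0(q)=\tau$, and set

$$\theta_j(q)=q\arctan(\tau a_j(q)).$$

These functions are continuous by Lemma 1. Suppose that $|a_{j-1}(q)|\le\tau$ and $\theta_{j-1}(q)=\nu\pi$ for an integer $\nu$. Then (4), (10) and $\psi_j=0$ give $(-1)^\nu R_{j,q}(a_j(q))\ge1-o(1)$. By (11), for large $P$,

$$(-1)^\nu a_j(q)>\tau. \tag{12}$$

*Counting the oscillations.* For $j\ge1$, call a closed subinterval of $[P,2P]$ a *$j$-passage* if $|a_j|\le\tau$ on it and $a_j$ takes the values $\tau$ and $-\tau$, in either order, at its ends. Call $[P,2P]$ itself the $0$-passage. Put

$$\Lambda=\lfloor P\arctan(\tau^2)/\pi\rfloor-1.$$

Between the ends of any $(j-1)$-passage, $\theta_{j-1}$ changes by at least $P\arctan(\tau^2)$. There are therefore $\Lambda+1$ successive points of the passage at which $\theta_{j-1}$ equals consecutive multiples of $\pi$. By (12), at these points $a_j$ is alternately greater than $\tau$ and less than $-\tau$.

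Each $(j-1)$-passage thus contains $\Lambda$ non-overlapping $j$-passages. By induction there are $\Lambda^n$ non-overlapping $n$-passages, and so

$$L_F(2P+1)\ge2\tau\Lambda^n.$$

This proves $(*)$.

*Passage to continuous functions.* For integers $k\ge2$, let

$$U_k=\{f\in S:\ L_f(P)>k\,\omega(P)P^n\text{ for some }P\ge k\}.$$

These sets are open by Lemma 1. To see that they are dense, let $f_0$ and $\gamma$ be given. Since $\omega\to0$, assertion $(*)$ provides $F$ and $P_1\ge k$ with $L_F(P_1)>k\,\omega(P_1)P_1^n$.

Choose continuous functions $h_i\to F$ almost everywhere, truncated so as to lie between $\max(f_0-\gamma,-1)$ and $\min(f_0+\gamma,1)$. Put

$$\chi_i(x)=\max(0,1-i\operatorname{dist}(x,Z)),\qquad f_i=(1-\chi_i)h_i+\chi_if_0.$$

Then $f_i\in S$, $|f_i-f_0|\le\gamma$, and $f_i\to F$ almost everywhere. By Lemma 1, $f_i\in U_k$ for large $i$. Baire's theorem now shows that $\bigcap_kU_k$ is a dense $G_\delta$ subset of $S$, and every member of it has the required property. Q.E.D.

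### Proof of Theorem 3

For $p>2$, put

$$h_p=|r_p|/E_p,\qquad G_p=\int_Bh_p^{p-2}\boldsymbol\phi\boldsymbol\phi^Td\mu=E_p^{2-p}C(\mathbf a_p,p).$$

Note that $0<E_2\le E_p\le E_\infty$ and $\int h_p^p\,d\mu=1$. The first step is to show that

$$G_p\ge c_0I\quad\text{for all }p>2, \tag{13}$$

with some $c_0>0$.

If this is false, there are $p_k>2$ and unit vectors $\mathbf u_k\to\mathbf u$ such that $\mathbf u_k^TG_{p_k}\mathbf u_k\to0$. Consider the signed measures

$$d\nu_k=h_{p_k}^{p_k-1}\operatorname{sgn}(r_{p_k})\,d\mu .$$

They have total variation at most $1$, they annihilate $V$, and $\int f\,d\nu_k=E_{p_k}\ge E_2$. A subsequence therefore converges weakly* to a nonzero measure $\nu$ which annihilates $V$. By the Schwarz inequality,

$$\int_B|\mathbf u_k\cdot\boldsymbol\phi|\,d|\nu_k|\le\bigl(\mathbf u_k^TG_{p_k}\mathbf u_k\bigr)^{1/2}\to0 .$$

Hence $\nu$ is carried by the zeros of $\mathbf u\cdot\boldsymbol\phi$, of which there are at most $n-1$. Under Haar's condition $V$ interpolates arbitrary values at these points, so $\nu=0$. This contradiction proves (13).

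Formula (2) is thus valid for all $p>2$. Since $\boldsymbol\psi(\mathbf a_p,p)=0$, the factor $\log|r_p|$ in it may be replaced by $\log h_p$. With (13) this gives

$$|\mathbf a_p'|\le\frac{c_1E_p}{p}\int_Bh_p^{p-1}|\log h_p|\,d\mu, \tag{14}$$

where $c_1$ is independent of $p$. For $t\ge0$ and $p\ge2$,

$$t^{p-1}|\log t|\le t^p\log t+2/p. \tag{15}$$

This is clear for $t\ge1$. For $t<1$ it follows from $t^p|\log t|\le t^{p-1}|\log t|\le1/(e(p-1))$.

Finally, differentiating $E_p^p=M(\mathbf a_p,p)$ and using $\nabla_{\mathbf a}M(\mathbf a_p,p)=0$ gives

$$E_p'=\frac{E_p}p\int_Bh_p^p\log h_p\,d\mu. \tag{16}$$

From (14)–(16),

$$|\mathbf a_p'|\le c_1\bigl(E_p'+2E_\infty/p^2\bigr),$$

and (3) follows on integration. Q.E.D.

*Notes.* The use of several variables in Theorem 2 is not essential. Composing $f$ and the $\phi_i$ with a measure-preserving Peano curve gives continuous data on $[0,1]$, with Lebesgue measure, which satisfy (D) and have the same path.

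In Theorem 3, suppose that $B=[0,1]$ with Lebesgue measure, and that $f$ and the $\phi_i$ are Hölder continuous with exponent $\alpha$. Then $|r_p|\ge(1-1/p)E_\infty$ on an interval of length at least a fixed multiple of $p^{-1/\alpha}$, so $E_\infty-E_p=O(p^{-1}\log p)$. The entire remaining length of the path is therefore $O(P^{-1}\log P)$. This is the order obtained in [8], for smooth data, for the distance from $\mathbf a_P$ to its limit.

Two points are not decided here: whether Theorem 1 holds without (D), and whether $O(P^n)$ may be replaced by $o(P^n)$ when the path diverges.
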